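\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{appr}{Approach}[section]
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb T}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ee}{\mathrm e}
\newcommand{\av}[1]{\langle #1\rangle_\theta}

\begin{document}
\title[Single-shot phase retrieval under shot noise]{Single-shot phase retrieval under shot noise: exact minimax risk and the quantum limit in Sobolev space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{phase retrieval, holography, Sobolev space, shot noise, minimax risk, quantum limit, asymptotic equivalence}
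\subjclass[2020]{Primary 94A12; Secondary 62G05, 62B15, 81P50}

\begin{abstract}
Single-shot holography recovers a complex field $f$ from one interference intensity $|f+g|^2$. We determine what the restriction to one shot costs when the intensity is recorded by counting photons. The field ranges over a Sobolev ball of any order $s>0$ on the $d$-dimensional torus, subject to $|f|\le R$, and the exposure tends to infinity. For a plane reference wave of any amplitude $a$, with sufficiently fine fringes and pixels, we find the minimax mean square error, including its constant. Asymptotically, no non-adaptive multi-shot scheme with the same exposure and reference energy does better. If $a\ge R$, and only then, no quantum measurement of the coherent object light does better either. When $a=R$, the classical four-shot method needs at least one third more light. For $a\ne R$ we also characterize when the photon positions in one hologram are asymptotically equivalent, in Le Cam's sense, to a direct observation of $f$ in quantum-limited white noise. This happens exactly when $a>R$, $s>d/2$, and the $2s$-th power of the wave number grows faster than the exposure.
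\end{abstract}
\maketitle

\section{Introduction}
Phase retrieval (PR) asks for a complex signal from intensity measurements. In holography the signal $f$ is first superposed with a known reference wave $g$, and the detector records $|f+g|^2$. This paper compares one such record with many, and with everything else that can be measured on the same light.

\subsection{Background on single-shot holography}
Phase-shifting digital holography (PSDH) \cite{YZ} records $|f+e^{i\theta}g|^2$ for several values of $\theta$, typically four, and obtains $f$ as a linear combination. A moving object does not allow this. Li, Fan and Han \cite{LFH} therefore asked whether a Sobolev function can be recovered from a single intensity. For smoothness above $d/2$ and noiseless samples, they constructed approximations on a bounded region from one plane or spherical reference wave. The error tends to zero as the wave number grows, at a rate no better than the inverse square root of the wave number.

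This leaves open the comparison on which the use of one shot depends: \emph{is a single shot as accurate as many?} The question has content once the noise is specified. A fast exposure of a delicate object contains a limited number of photons, so the natural noise is shot noise.

\subsection{The known bounds in the photon-limited regime}
Cram\'er--Rao bounds for a photon-limited fringe go back to Walkup and Goodman \cite{WG}. The closest results on holography concern a reference much stronger than the object. In that limit the noise amounts to one photon per mode \cite{GA}, and off-axis and phase-shifting holography have the same Fisher information \cite{BDMJ}. Schulz, Brady and Wang \cite{SBW} found the optimal Cram\'er--Rao bound for a finite-dimensional field and showed that quadrature holography with a strong reference attains it. Pousset et al.\ \cite{PFAF} identified Kramers--Kronig detection with heterodyne-type detection, to leading order in the inverse reference amplitude. References of finite strength appear in the noiseless reconstruction formulas of \cite{SPDU,BLSP}, which assume $|f|<|g|$ and a one-sided spectrum. Barmherzig et al.\ \cite{BSLLC} compare references under Poisson noise for a linear deconvolution method.

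On the statistical side, Pinsker \cite{Pin} found the exact minimax risk over ellipsoids in white noise. Lahiry and Nussbaum \cite{LN}, building on \cite{BGN}, proved a quantum version in which the measurement may be chosen freely. One-dimensional density and Poisson models are known to be equivalent to white noise \cite{Nus,BCLZ}, and so is multivariate Gaussian regression \cite{Rei}. These theorems do not apply to a hologram. Its intensity is a real, rapidly oscillating, quadratic function of a complex unknown, and it may vanish.

\subsection{The single-shot phase retrieval problem and the main results}
We take the region of interest to be the torus $\T^d=[0,1)^d$. Put $\ee_m(x)=e^{2\pi i m\cdot x}$ and $|f|_s^2=\sum_{m\in\mathbb Z^d}|m|^{2s}|\widehat f(m)|^2$. For $s,L,R>0$ the target class is
\[
\F=\{f:\T^d\to\mathbb C:\ |f|_s\le L,\ \|f\|_\infty\le R\}.
\]
A \emph{hologram} with exposure $n$ is a Poisson point process on $\T^d$ with intensity $n|f+g|^2$. A camera with \emph{pixel side} $h$ reports only the counts in the cubes of a grid of mesh $h$.

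A \emph{multi-shot scheme} consists of finitely many reference waves $g_j\in L^2(\T^d)$ and time fractions $\tau_j>0$ with $\sum\tau_j=1$. It yields independent Poisson processes with intensities $n\tau_j|f+g_j|^2$. Its \emph{reference energy} is $\sum\tau_j\|g_j\|_2^2$. The number of shots, the fractions and the waves may all depend on $n$. In an \emph{adaptive} scheme $g_j$ may also depend on the earlier shots, and a bound on the energy is required to hold surely.

More generally, the object light is the coherent state
\begin{equation}\label{coh}
e^{-n\|f\|_2^2/2}\sum_{j\ge0}\frac{(\sqrt n f)^{\otimes j}}{\sqrt{j!}}
\end{equation}
in the Fock space over $L^2(\T^d)$. A \emph{quantum measurement} is any positive operator valued measure on this space. A hologram is one such measurement: a displacement by $\sqrt n g$, followed by photon counting.

In each case the \emph{minimax risk} is $\inf_{\mathring f}\sup_{f\in\F}\E\|\mathring f-f\|_2^2$, where $\mathring f$ ranges over all estimators. With $\omega_d$ the volume of the unit ball, define
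\begin{equation}\label{rn}
r(n)=\frac{s\,\omega_d}{s+d}\,c_*^d\,n^{-\frac{2s}{2s+d}},\qquad
c_*=\Big(\frac{(s+d)(2s+d)L^2}{s\,d\,\omega_d}\Big)^{\frac1{2s+d}},
\end{equation}
\begin{equation}\label{eta}
\eta(a)=1-\Big(1-\frac{a^2}{R^2}\Big)_+^2 .
\end{equation}
The following summarizes Theorems \ref{upper} and \ref{lower}.

\begin{theo}\label{main1}
Let $d\ge1$ and $s,L,R,a>0$, and let $n\to\infty$.
\begin{enumerate}
\item[(i)] Take one hologram with a plane reference wave of amplitude $a$ and wave number $\nu_n$, and with pixel side $h_n$. If $\nu_nn^{-1/(2s+d)}\to\infty$ and $\nu_nh_n\to0$, then its minimax risk is $(1+o(1))\,r(\eta(a)n)$.
\item[(ii)] Every non-adaptive multi-shot scheme of reference energy at most $a^2$ has minimax risk at least $(1-o(1))\,r(\eta(a)n)$.
\item[(iii)] Every quantum measurement of \eqref{coh} has minimax risk at least $(1-o(1))\,r(n)$. Hence the hologram in {\rm(i)} attains the quantum limit if and only if $a\ge R$.
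\end{enumerate}
\end{theo}

\begin{rem}
(1) The number $\eta(a)$ is the fraction of the exposure that is effectively used. It equals $1$ as soon as the reference is as strong as the object. No strong-reference limit is taken, and $f+g$ may vanish.

(2) Classical $M$-shot PSDH with finite amplitude $a\ge R$ never attains the quantum limit. For $a=R$ its efficiency is at most $1-4/M^2$, that is, $3/4$ for four shots and $5/9$ for three. One shot is then strictly better.

(3) An adaptive scheme of reference energy $a^2$ cannot beat one hologram of reference energy $2a^2$.

(4) Under the same conditions on $\nu_n$ and $h_n$, the quantum limit is also attained by a spherical wave whose source lies outside the region and whose amplitude is at least $R$ on it.
\end{rem}

Theorem \ref{main1} concerns one loss function. The second main result concerns all bounded ones. Let $\mathcal H_n$ be the experiment in which we observe the photon positions of one hologram with $g=a\ee_{k_n}$, where $k_n\in\mathbb Z^d$ and $f\in\F$. Let $\mathcal G_n$ be the experiment in which we observe amplitude and phase directly:
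\begin{equation}\label{wn}
\widehat f(m)+n^{-1/2}\zeta_m,\qquad m\in\mathbb Z^d .
\end{equation}
Here the $\zeta_m$ are independent circular complex Gaussians with $\E|\zeta_m|^2=1$. This is the output of an ideal heterodyne measurement of \eqref{coh}. We write $\Delta$ for the Le Cam distance.

\begin{theo}\label{main2}
Let $d\ge1$ and $s,L,R,a>0$, with $a\neq R$. Then $\Delta(\mathcal H_n,\mathcal G_n)\to0$ if and only if
\begin{equation}\label{three}
a>R,\qquad s>d/2,\qquad |k_n|^{2s}/n\to\infty .
\end{equation}
\end{theo}

Under \eqref{three} the phase problem disappears. Any estimator, test or confidence set built from the complex data \eqref{wn} can be simulated from a single intensity pattern with asymptotically the same law, and conversely. The condition $s>d/2$, assumed in \cite{LFH}, is thus a sharp threshold.

\subsection{Outline of the paper}
Section \ref{sec2} collects notation and standard tools. In Section \ref{sec3} we compute an average over one fringe and use it to design a two-step recovery scheme. Section \ref{sec4} proves the upper bound, the lower bounds and the equivalence theorem, in that order. It ends with a geometric interpretation.

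\section{Preliminary}\label{sec2}
\subsection{Denotations}
We write $I_\phi=|\phi+g|^2$, and $\av{\cdot}$ for the mean over $\theta\in[0,2\pi]$. Constants $C,c>0$ do not depend on $n$ or on $f\in\F$, and may change from line to line. Put
\[
\lambda_n=n^{1/(2s+d)},\qquad \gamma_n=\lambda_n^{-s},\qquad\text{so that}\quad \lambda_n^d/n=\gamma_n^2\asymp r(n).
\]

\subsection{Preliminary of Sobolev space}
The class $\F$ is convex and compact in $L^2$. Fix a smooth radial $\chi$ with $0\le\chi\le1$, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. Let $V_\lambda$ be the Fourier multiplier $\chi(m/\lambda)$. For $\lambda\ge1$ and $1\le p\le\infty$,
\begin{equation}\label{bern}
\|V_\lambda\phi\|_p\le C\|\phi\|_p,\qquad \|\nabla V_\lambda\phi\|_p\le C\lambda\|\phi\|_p .
\end{equation}
For $f\in\F$, interpolation between $L^2$ and $L^\infty$ gives
\begin{equation}\label{jack}
\|f-V_\lambda f\|_2\le L\lambda^{-s},\qquad \|f-V_\lambda f\|_4\le C\lambda^{-s/2}.
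\end{equation}
We also use the product estimate (cf.\ \cite[Chapter 2]{BCD})
\begin{equation}\label{tame}
\|\phi\psi\|_{H^s}\le C(\|\phi\|_\infty\|\psi\|_{H^s}+\|\psi\|_\infty\|\phi\|_{H^s}).
\end{equation}

For $\tilde n>0$, Pinsker's weights \cite{Pin} are
\begin{equation}\label{wts}
w_m=\big(1-(|m|/\Lambda)^s\big)_+,\qquad \Lambda=c_*\tilde n^{1/(2s+d)} .
\end{equation}
Comparing sums with integrals gives, as $\tilde n\to\infty$,
\begin{equation}\label{pin}
\frac1{\tilde n}\sum_m w_m\sim r(\tilde n),\qquad \frac1{\tilde n}\sum_m w_m(1-w_m)\sim L^2\Lambda^{-2s}.
\end{equation}
In particular $L^2\Lambda^{-2s}+\tilde n^{-1}\sum w_m^2\sim r(\tilde n)$.

\subsection{Preliminary of statistical experiments}
\emph{Van Trees inequality} \cite{GL}. Let $\alpha\sim N(0,\sigma^2)$, and let the data have a density which is $C^1$ in $\alpha$, with prior-averaged Fisher information $\mathcal J$. Then every bounded estimator satisfies $\E(\mathring\alpha-\alpha)^2\ge(\mathcal J+\sigma^{-2})^{-1}$. Other random parameters that are independent of $\alpha$ may be counted among the data.

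\emph{Poisson integrals.} Let $X$ have intensity $\mu$, let $\phi$ be real, and put $\xi=\int\phi\,d(X-\mu)$ and $\sigma^2=\int\phi^2d\mu$. Then $\E\xi^2=\sigma^2$, $\E\xi^4=3\sigma^4+\int\phi^4d\mu$, and
\begin{equation}\label{bpois}
\PP(|\xi|>x)\le2\exp\big(-x^2/(2\sigma^2+x\|\phi\|_\infty)\big).
\end{equation}

\emph{Matrix Chernoff inequality} \cite[Theorem 1.1]{Tro}. Let $Z_i$ be independent positive semidefinite $D\times D$ matrices with $\|Z_i\|\le\delta$, and let $\sum\E Z_i$ have spectrum in $[\frac34,\frac54]$. Then $\sum Z_i$ has spectrum in $[\frac12,\frac32]$ with probability at least $1-2De^{-c/\delta}$.

\emph{Le Cam distance.} We have $\Delta\le\delta$ if each experiment can be turned into the other by a Markov kernel not depending on $f$, with total variation error at most $\delta$ for all $f$. Passing to a sufficient statistic costs nothing. The Hellinger affinities of $f$ and $f'$ in $\mathcal H_n$ and in $\mathcal G_n$ are, respectively,
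\begin{equation}\label{aff}
\exp\Big(-\frac n2\big\|I_f^{1/2}-I_{f'}^{1/2}\big\|_2^2\Big),\qquad \exp\Big(-\frac n4\|f-f'\|_2^2\Big).
\end{equation}
The first formula holds for any two Poisson intensities.

\section{A scheme for single-shot phase retrieval and admissible reference waves}\label{sec3}
\subsection{Averages over one fringe}
In this subsection the reference has amplitude one and $F=z+e^{i\theta}$, where $z\in\mathbb C$. The following elementary integral is the source of \eqref{eta}.

\begin{lem}\label{fringe}
The mean $\beta(z)=\av{F/\bar F}$ equals $0$ for $|z|\le1$, and equals $(z/\bar z)(1-|z|^{-2})$ for $|z|\ge1$.
\end{lem}
\begin{proof}
With $\zeta=e^{i\theta}$ we have $F/\bar F=\zeta(z+\zeta)/(1+\bar z\zeta)$. Hence
\[
\beta(z)=\frac1{2\pi i}\oint_{|\zeta|=1}\frac{z+\zeta}{1+\bar z\zeta}\,d\zeta .
\]
For $|z|<1$ there is no pole inside the circle. For $|z|>1$ the residue at $-1/\bar z$ is $(z-1/\bar z)/\bar z$. The case $|z|=1$ follows by dominated convergence.
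\end{proof}

To see how this helps, let $|z|<1$, so that also $\av{1/F}=0$. Expanding $|F+(y-z)|^2$ gives, for every $y\in\mathbb C$,
\begin{equation}\label{magic}
\Big\langle\frac{|y+e^{i\theta}|^2}{\bar F}\Big\rangle_\theta=y,\qquad
\Big\langle\frac{|y+e^{i\theta}|^2}{|F|^2}\Big\rangle_\theta=1+\frac{|y-z|^2}{1-|z|^2}.
\end{equation}
Thus dividing the hologram by $\bar F$ recovers $y$ without bias, and the second mean is the variance of the shot noise. Classical demodulation is the choice $z=0$, with variance $1+|y|^2$. If $z$ is a preliminary estimate of $y$, the variance drops to $1$. We need a version of this which remains valid when $F$ vanishes and when $|z|>1$.

A \emph{filter} is a finite sum $\psi(z,\theta)=\sum_l c_l(z)e^{il\theta}$ with bounded Lipschitz coefficients on $\mathbb C$ such that
\begin{equation}\label{filter}
\av{\psi\bar F}=1,\qquad\av{\psi F}=0\qquad\text{for all }z .
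\end{equation}
Equivalently, $c_1=1-c_0\bar z$ and $c_{-1}=-c_0z$. The simplest filter is $e^{i\theta}$.

\begin{lem}\label{optfilter}
For every $\epsilon>0$ there is a filter with $\av{|\psi F|^2}\le\eta(a)^{-1}+\epsilon$ for all $|z|\le R/a$.
\end{lem}
\begin{proof}
Fix $z_0$ with $|z_0|\le R/a$, and let $\beta=\beta(z_0)$. At $z=z_0$ the function
\[
\psi_0=\frac{1}{1-|\beta|^2}\Big(\frac1{\bar F}-\frac\beta F\Big)
\]
satisfies \eqref{filter}. By Lemma \ref{fringe}, $\av{|\psi_0F|^2}=(1-|\beta|^2)^{-1}\le\eta(a)^{-1}$.

Approximate $\psi_0$ in $L^2(|F|^2d\theta)$ by a trigonometric polynomial $\sum c_le^{il\theta}$. Both means in \eqref{filter} are continuous in this norm. So redefining $c_1=1-c_0\bar z$ and $c_{-1}=-c_0z$ is a small change at $z=z_0$. The resulting function satisfies \eqref{filter} for all $z$, and it satisfies the required bound near $z_0$.

Cover the disc by finitely many such bounded neighbourhoods, use $e^{i\theta}$ outside the disc, and glue by a smooth partition of unity. The conditions \eqref{filter} are affine in $\psi$ and the bound is convex, so both are preserved.
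\end{proof}

\subsection{Admissible reference waves}
\begin{defi}\label{adm}
Reference waves $g_n$ and pixel sides $h_n$ are \emph{admissible} if $g_n=Ae^{i\nu_n\Phi_n}$ on $[0,1]^d$, where
\begin{enumerate}
\item[(i)] $A$ is a fixed positive Lipschitz function;
\item[(ii)] the real functions $\Phi_n$ are bounded in $C^2([0,1]^d)$, and $|\nabla\Phi_n|\ge c$;
\item[(iii)] $\nu_n/\lambda_n\to\infty$, $\nu_nh_n\to0$, and $1/h_n$ is an integer.
\end{enumerate}
\end{defi}

Conditions (i) and (ii) hold for plane waves. They also hold for spherical waves, with $A=b/|x-x_0|$, $\Phi_n=|x-x_0|$ and $x_0\notin[0,1]^d$. Write $g=g_n$ and $\vartheta=\nu_n\Phi_n$. One integration by parts along $\nabla\Phi_n/|\nabla\Phi_n|^2$, together with the trace inequality in $W^{1,1}$, gives
\begin{equation}\label{osc}
\Big|\int\phi\,e^{il\vartheta}\Big|\le\frac C{\nu_n}\big(\|\phi\|_1+\|\nabla\phi\|_1\big)
\end{equation}
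for Lipschitz $\phi$ on the cube and integers $l\ne0$.

Let $\Pi$ be the operator of averaging over each pixel. Fix $K\ge\max(1,c_*)$ and put
\[
V=V_{K\lambda_n},\qquad V'=V_{2K\lambda_n},\qquad \delta_n=K\lambda_n/\nu_n+\nu_nh_n .
\]
Then $V'V=V$ and $\delta_n\to0$. Until the end of Subsection \ref{subup}, constants do not depend on $K$, and $n$ is taken large depending on $K$.

\begin{lem}\label{demod}
Let $\psi$ be a filter, $f\in\F$ and $f_0\in V\F$. Put $v=Vf-f_0$ and $\Psi=A^{-1}\psi(f_0/A,\vartheta)$. For $p=2,4$,
\[
\Big\|V'\big[\Psi\,\Pi(I_f-I_{f_0})-A^{-1}c_0(f_0/A)|v|^2\big]-v\Big\|_p\le C\|f-Vf\|_p+C\delta_n\|v\|_p .
\]
\end{lem}
\begin{proof}
By \eqref{bern}, the functions $f_0$, $Vf$ and $v$ are bounded. Moreover $\|\nabla f_0\|_\infty\le CK\lambda_n$, and $\|\nabla v\|_p\le CK\lambda_n\|v\|_p$ because $v=V'v$. Since $|I_f-I_{Vf}|\le C|f-Vf|$, we may replace $I_f-I_{f_0}$ by
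\[
H=I_{Vf}-I_{f_0}=2\Re\big(\overline{(f_0+g)}\,v\big)+|v|^2 .
\]
The Poincar\'e inequality on each pixel gives
\[
\|\Pi H-H\|_p\le Ch_n\|\nabla H\|_p\le C\nu_nh_n\|v\|_p,
\]
so $\Pi$ may be dropped. Now $\Psi H$ is a finite sum $\sum_l\phi_le^{il\vartheta}$, in which $\|\phi_l\|_p\le C\|v\|_p$ and $\|\nabla\phi_l\|_p\le CK\lambda_n\|v\|_p$. By \eqref{filter},
\[
\phi_0=v+A^{-1}c_0(f_0/A)|v|^2 .
\]
For $l\ne0$ apply \eqref{osc} to $\phi_l\overline{V'y}$, where $\|y\|_{p'}\le1$. By \eqref{bern} and duality, $\|V'(\phi_le^{il\vartheta})\|_p\le CK\lambda_n\nu_n^{-1}\|v\|_p$.
\end{proof}

\subsection{A two-step scheme}
The scheme is a one-step correction of a preliminary estimate, in the manner of Le Cam. The preliminary estimate is fitted in the norm
\[
\mathcal N(\phi)=K^{-d/2}\gamma_n^{-1}\|\phi\|_2+K^{s/2}\gamma_n^{-1/2}\|\phi\|_4 .
\]
The $L^4$ term controls the quadratic error in Lemma \ref{demod} for every $s>0$.

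\begin{appr}\label{scheme}
\textbf{Input}: the pixel counts of one hologram, numbers $\epsilon\in(0,1)$ and $K$, and the filter $\psi$ of Lemma \ref{optfilter}.

\textbf{Step 1}: Assign each photon independently to $X'$ with probability $\epsilon$, and otherwise to $X''$. Form the step functions $Y'=\Pi X'/(\epsilon n)$ and $Y''=\Pi X''/((1-\epsilon)n)$. They are independent, and both have mean $\Pi I_f$. Choose $f_0$ in the compact set $V\F$ to minimize $\mathcal N(\Xi(f_0))$, where
\[
\Xi(\phi)=V'\big[(Y'-\Pi I_\phi)/\bar g\big].
\]

\textbf{Step 2}: Put $\Psi=A^{-1}\psi(f_0/A,\vartheta)$. Let $W$ be the Fourier multiplier \eqref{wts} with $\tilde n=\eta(a)n$.

\textbf{Output}: $\mathring f=W\big[f_0+\Psi\,(Y''-\Pi I_{f_0})\big]$.
\end{appr}

\section{Single-shot phase retrieval for functions in Sobolev space under shot noise}\label{sec4}
\subsection{The first main result: the recovery error}\label{subup}
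\begin{theo}\label{upper}
Let $g_n,h_n$ be admissible, with $A\ge a$. Then the minimax risk of one hologram is at most $(1+o(1))\,r(\eta(a)n)$.
\end{theo}
\begin{proof}
Constants may depend on $\epsilon$ and $\psi$. Put $v=Vf-f_0$.

\emph{The preliminary estimate.} The value at $x$ of $\xi=\Xi(f)$ is a centred Poisson integral of $(\epsilon n)^{-1}\Pi(\mathcal K_x/\bar g)$. Here $\mathcal K_x$ is the kernel of $V'$, and $\|\mathcal K_x\|_q^q\le C(K\lambda_n)^{d(q-1)}$. Hence
\[
\E|\xi(x)|^4\le C(K\lambda_n)^{2d}n^{-2}+C(K\lambda_n)^{3d}n^{-3}\le CK^{2d}\gamma_n^4 ,
\]
so that $\E\mathcal N(\xi)^4\le C$ for large $n$. By \eqref{jack}, $\mathcal N(f-Vf)\le C$. Minimality of $f_0$ gives
\[
\mathcal N(\Xi(f_0))\le\mathcal N(\Xi(Vf))\le\mathcal N(\xi)+C .
\]
Apply Lemma \ref{demod} to the filter $e^{i\theta}$, for which $\Psi=1/\bar g$ and $c_0=0$. It gives $\mathcal N(\Xi(f_0)-\xi-v)\le C+C\delta_n\mathcal N(v)$. Therefore $\mathcal N(v)\le C\mathcal N(\xi)+C$, and
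\begin{equation}\label{pilot}
\E\|v\|_2^2\le CK^d\gamma_n^2,\qquad \E\|v\|_4^4\le CK^{-2s}\gamma_n^2 .
\end{equation}

\emph{The bias.} Since $\Lambda\le K\lambda_n$, we have $WV=WV'=W$. Lemma \ref{demod} with $p=2$ shows that
\[
\big\|\E[\mathring f\mid X']-Wf\big\|_2\le C\big(\|v\|_4^2+K^{-s}\gamma_n+\delta_n\|v\|_2\big).
\]
By \eqref{pilot}, the mean square of the right side is at most $CK^{-2s}\gamma_n^2+o(\gamma_n^2)$. Also $\|f-Wf\|_2\le L\Lambda^{-s}$.

\emph{The variance.} Given $X'$, the $m$-th Fourier coefficient of $\mathring f$ has variance
\[
\frac{w_m^2}{(1-\epsilon)n}\int|\Pi(\Psi\bar\ee_m)|^2I_f .
\]
For $|m|\le\Lambda$ the function $\Psi\bar\ee_m$ has Lipschitz constant at most $C\nu_n$. So the integral is at most $\int|\Psi|^2I_{f_0}+C\|f-f_0\|_1+C\delta_n$.

Now $|\Psi|^2I_{f_0}$ is a finite sum $\sum_lq_l(f_0/A)e^{il\vartheta}$, where the $q_l$ are locally Lipschitz and $q_0(z)=\av{|\psi F|^2}$. By \eqref{osc}, the terms with $l\ne0$ contribute $O(\delta_n)$. Since $|f|/A\le R/a$, Lemma \ref{optfilter} gives
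\[
\int q_0(f_0/A)\le\eta(a)^{-1}+\epsilon+C\|f-f_0\|_1 .
\]
Finally $\E\|f-f_0\|_1\to0$, by \eqref{jack} and \eqref{pilot}.

Altogether, uniformly in $f\in\F$,
\[
\E\|\mathring f-f\|_2^2\le\big(L\Lambda^{-s}+CK^{-s}\gamma_n+o(\gamma_n)\big)^2+\frac{\eta(a)^{-1}+\epsilon+o(1)}{(1-\epsilon)n}\sum_mw_m^2 .
\]
Divide by $r(\eta(a)n)$ and use \eqref{pin}. Then let $n\to\infty$, $K\to\infty$ and $\epsilon\to0$, in this order.
\end{proof}

\subsection{The first main result: multi-shot and quantum lower bounds}
We use a Gaussian prior as Pinsker did. It is centred near the boundary $|f|=R$, with different variances in the amplitude and phase directions. The one-mode inequality behind (d) is the classical optimality of heterodyne detection \cite{YL}, and (d) is the analogue for $\F$ of the lower bound in \cite{LN}.

\begin{theo}\label{lower}
As $n\to\infty$, the minimax risk is at least $(1-o(1))\,r((1-b_*^2)n)$ in each of the following cases.
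\begin{enumerate}
\item[(a)] Non-adaptive schemes of reference energy at most $a^2$, with $b_*=(1-a^2/R^2)_+$.
\item[(b)] Adaptive schemes of reference energy at most $a^2$, with $b_*=(1-2a^2/R^2)_+$.
\item[(c)] PSDH with fixed $M\ge3$, $\tau_j=1/M$, $g_j\equiv ae^{2\pi ij/M}$ and $y=R/a\le1$, with
\[
b_*=\frac{y^{M-2}(1-y^2)}{1-y^M},
\]
read as $2/M$ when $y=1$.
\item[(d)] Quantum measurements of \eqref{coh}, with $b_*=0$.
\end{enumerate}
\end{theo}
\begin{proof}
\emph{The prior.} Fix $\epsilon\in(0,1)$ and $b\in[0,1)$, and put $z=(1-\epsilon)R$. Take the weights \eqref{wts} with $\tilde n=(1-b^2)n$, and put $t_m=(1-\epsilon)w_m/(1-w_m)$. For each pair $\pm m$ with $0<|m|<\Lambda$, let $\phi_m$ and $\phi_{-m}$ be $\sqrt2\cos2\pi m\cdot x$ and $\sqrt2\sin2\pi m\cdot x$. Define
\[
f=e^{i\varphi}f_1,\qquad f_1=z+\sum_{0<|m|<\Lambda}(\alpha_m+i\alpha_m')\phi_m .
\]
The $\alpha_m,\alpha'_m$ are independent centred Gaussians with variances
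\[
\sigma_m^2=\frac{t_m}{2n(1+b)},\qquad\sigma_m'^2=\frac{t_m}{2n(1-b)} .
\]
The angle $\varphi$ is independent of them and is revealed to the statistician.

Note that $\sigma_m^2+\sigma_m'^2=t_m/\tilde n$ and $|m|^s=\Lambda^s(1-w_m)$. So \eqref{pin} gives $\E|f|_s^2\to(1-\epsilon)L^2$. Moreover $|f|_s^2$ is a sum of independent squared Gaussians, each of mean at most $C\Lambda^{-d}$. Hence $\PP(|f|_s>L)\le Ce^{-c\Lambda^d}$.

At each point, $f_1-z$ has variance at most $Cn^{-1}\Lambda^{s+d}\le C\Lambda^{-s}$. Nikolskii's inequality $\|\phi\|_\infty^q\le C_q\Lambda^d\|\phi\|_q^q$, for polynomials of degree $\Lambda$, gives $\E\|f_1-z\|_\infty^q\le C_q\Lambda^{d-qs/2}$ for every $q\ge2$. Thus, outside an event whose probability decays faster than any power of $n$,
\begin{equation}\label{conc}
f\in\F,\qquad\|f_1-z\|_\infty\le\Lambda^{-s/4}.
\end{equation}
Projection onto $\F$ does not increase the loss, so we may assume $\mathring f\in\F$. By Cauchy--Schwarz, the minimax risk is then at least the Bayes risk minus $o(\gamma_n^2)$.

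\emph{Holographic schemes.} With respect to independent unit Poisson processes, the likelihood is proportional to
\[
\prod_j\Big(e^{-n\tau_j\|f+g_j\|_2^2}\prod_{x\in X_j}|f(x)+g_j(x)|^2\Big),
\]
where $X_j$ is the $j$-th shot. This is smooth in the coefficients, also in the adaptive case. The scores of successive shots are martingale differences, so their informations add.

Let $u_j$ be unimodular with $f_1+e^{-i\varphi}g_j=u_j|f_1+e^{-i\varphi}g_j|$. The averaged informations for $\alpha_m$ and $\alpha_m'$ are at most
\[
4n\,\E\sum_j\tau_j\int\phi_m^2(\Re u_j)^2\qquad\text{and}\qquad 4n\,\E\sum_j\tau_j\int\phi_m^2(\Im u_j)^2 .
\]
Since $\phi_m^2+\phi_{-m}^2=2$, the means of these bounds over the pair $\pm m$ are $2n(1+b_n)$ and $2n(1-b_n)$, where
\[
b_n=\E\sum_j\tau_j\int\Re(u_j^2).
\]
By the van Trees inequality and convexity, the Bayes risk is at least
\[
\sum_{0<|m|<\Lambda}\Big(\frac1{2n(1+b_n)+\sigma_m^{-2}}+\frac1{2n(1-b_n)+\sigma_m'^{-2}}\Big).
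\]
As a function of $b_n$, this sum increases on $[b,1]$, and it is even if $b=0$. So if $b_n\ge b$, or if $b=0$, it is at least its value at $b_n=b$. That value is
\begin{equation}\label{bayes}
\frac1{\tilde n}\sum_{0<|m|<\Lambda}\frac{t_m}{1+t_m}\ge\frac{1-\epsilon}{\tilde n}\sum_{m\neq0}w_m\sim(1-\epsilon)\,r\big((1-b^2)n\big).
\end{equation}

It remains to bound $b_n$ from below.

(a) Let $\varphi$ be uniform. By Lemma \ref{fringe}, the mean of $u_j^2$ over $\varphi$ is $(f_1/\bar f_1)(1-|g_j|^2/|f_1|^2)_+$. By \eqref{conc} and the energy bound, $b_n\ge1-a^2/z^2-o(1)$.

(b) Let $\varphi=0$. Since $\Im(u_j\overline{(f_1+g_j)})=0$, we have $z|\Im u_j|\le|g_j|+|f_1-z|$. As $\Re(u_j^2)=1-2(\Im u_j)^2$, it follows that $b_n\ge1-2a^2/z^2-o(1)$.

(c) Let $\varphi=\pi$ and $x=z/a<1$. By \eqref{conc}, $b_n$ tends to the mean, over the $M$-th roots of unity $\zeta$, of
\[
\frac{\zeta(\zeta-x)}{1-x\zeta}=-x\zeta+(1-x^2)\sum_{l\ge2}x^{l-2}\zeta^l .
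\]
This mean is $x^{M-2}(1-x^2)/(1-x^M)$.

If $b_*=0$, take $b=0$. Otherwise take any $b\in(0,b_*)$. In all three cases $b_n\ge b$ once $\epsilon$ is small and $n$ is large. Now let $\epsilon\to0$ and $b\to b_*$ in \eqref{bayes}.

\emph{Quantum measurements.} Take $b=0$ and $\varphi=0$. Then $\theta_m=\alpha_m+i\alpha_m'$ is a circular Gaussian of variance $t_m/n$. After rounding $\mathring f$ to a finite $n^{-1}$-net of $\F$, we may assume that the measurement has finitely many outcomes $y$, with operators $M_y$. By \eqref{coh}, the outcome $y$ has probability
\[
e^{-nz^2-n\sum|\theta_m|^2}\|P_y(\theta)\|^2,\qquad P_y(\theta)=M_y^{1/2}\sum_{j\ge0}\frac{(\sqrt nf)^{\otimes j}}{\sqrt{j!}} .
\]
The vector $P_y$ is an entire function of $\theta$.

For every entire Hilbert space valued function $P$ on $\mathbb C$, every $\zeta\in\mathbb C$ and every $q>0$,
\begin{equation}\label{fock}
\int_{\mathbb C}|\theta-\zeta|^2\|P(\theta)\|^2e^{-q|\theta|^2}\ge\frac1q\int_{\mathbb C}\|P(\theta)\|^2e^{-q|\theta|^2}.
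\end{equation}
Indeed, multiplying $P$ by $e^{-q\bar\zeta\theta}$ and translating reduces this to $\zeta=0$. There the monomials are orthogonal, and the ratio of the two integrals for $\theta^j$ is $(j+1)/q$.

Apply \eqref{fock} in the variable $\theta_m$, with $q=n+n/t_m$ and with $\zeta$ the estimate of $\theta_m$ at the outcome $y$. Integrate over the other variables and sum over $y$ and $m$. The Bayes risk is at least $n^{-1}\sum t_m/(1+t_m)$, and \eqref{bayes} with $b=0$ completes the proof.
\end{proof}

Theorem \ref{main1} follows from Theorem \ref{upper} and from cases (a) and (d), since pixel counts are functions of the photon positions.

\subsection{The second main result: asymptotic equivalence}
We first prove that \eqref{three} is sufficient in Theorem \ref{main2}. The localization follows Nussbaum \cite{Nus}. The local step combines a martingale embedding, as used for central limit theorems in \cite{EMZ}, with the triangular orthogonalization that Rei\ss\ \cite{Rei} introduced for regression. Lemma \ref{iso} is the reason why one real intensity yields isotropic complex noise.

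Assume \eqref{three} and write $k=k_n$. Choose $J=J_n$ such that
\begin{equation}\label{J}
2^{Js}/\sqrt n\to\infty,\qquad 2^J\le n^{1/(2s)}\log n,\qquad 2^J\sqrt d\le|k|/8 .
\end{equation}
Since $s>d/2$, we have $2^{Jd}\le n^{1-c}$. Let $E_j$ be the space of trigonometric polynomials with frequencies $|m|_\infty\le2^j$, regarded as a \emph{real} Hilbert space. Let $P_j$ be the orthogonal projection onto $E_j$, with $P_{-1}=0$. Note that $\|\phi\|_\infty\le C2^{jd/2}\|\phi\|_2$ on $E_j$.

For $f_0\in\F$ define
\[
\F(f_0)=\big\{f\in\F:\ \|P_j(f-f_0)\|_\infty\le2^{jd/2}n^{-1/2}\log n\ \text{ for }0\le j\le J\big\}.
\]

\begin{lem}\label{local}
In each of $\mathcal H_n$ and $\mathcal G_n$ there is an estimator $f_0$, with values in a finite subset of $\F$, such that $\inf_{f\in\F}\PP_f(f\in\F(f_0))\to1$.
\end{lem}
\begin{proof}
In $\mathcal G_n$ let $Z$ have the Fourier coefficients \eqref{wn}. In $\mathcal H_n$ let $Z=X/(n\bar g)$, where $X$ is the hologram. Its mean is $f+g+a^{-2}(g|f|^2+g^2\bar f)$. By \eqref{tame}, $|f|^2$ is bounded in $H^s$. So \eqref{J} gives
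\[
\|P_j(\E Z-f)\|_\infty\le C2^{jd/2}|k|^{-s}\le C2^{jd/2}n^{-1/2}.
\]
The kernel of $P_j$ has supremum and squared $L^2$ norm at most $C2^{jd}$. Apply \eqref{bpois}, or the Gaussian tail bound, on a grid of $C2^{jd}$ points that controls the supremum norm on $E_j$. With probability tending to one uniformly,
\[
\max_{j\le J}2^{-jd/2}\|P_j(Z-f)\|_\infty\le\tfrac14n^{-1/2}\log n .
\]
Let $f_0$ minimize the left side over a finite $n^{-1}$-net of $\F$ in $L^2$. The triangle inequality completes the proof.
\end{proof}

Fix $f_0\in\F$. Put $F_0=f_0+g$, so that $a-R\le|F_0|\le a+R$. Let $\mu=|F_0|^2dx$, with total mass $|\mu|$. Define the real-linear map
\[
T:E_J\to L^2(\mu;\mathbb R),\qquad T\phi=\sqrt2\,\Re(\phi/F_0).
\]

\begin{lem}\label{iso}
For $\phi\in E_J$ we have $\|(T^*T-\mathrm{Id})\phi\|_2\le Cn^{-1/2}\|\phi\|_\infty$. In particular $\|T^*T-\mathrm{Id}\|\to0$, uniformly in $f_0$.
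\end{lem}
\begin{proof}
Direct computation gives $T^*T\phi=\phi+P_J(\bar\phi\,F_0/\bar F_0)$. As in Lemma \ref{fringe}, with $z=f_0/a$,
\[
F_0/\bar F_0=z\,\ee_k+(1-|z|^2)\sum_{l\ge2}(-\bar z)^{l-2}\ee_{lk}.
\]
There is no term with $l=0$. Repeated halving of the exponent in \eqref{tame} gives $\|z^l\|_{H^s}\le Cl^C(R/a)^l$ for $l\ge1$. So the $H^s$ norms of the coefficients have a bounded sum.

By \eqref{J}, every frequency in $E_{J+1}$ is at distance at least $|k|/2$ from every $lk$ with $l\ge1$. Hence $\|P_{J+1}(F_0/\bar F_0)\|_2\le C|k|^{-s}\le Cn^{-1/2}$. Only these frequencies contribute to $P_J(\bar\phi F_0/\bar F_0)$, which proves the first claim. The second follows from $2^{Jd}\le n^{1-c}$.
\end{proof}

\begin{lem}\label{gs}
Let $S:E_{j_*}\to\mathbb R^N$ be linear, with $\frac12\le S^*S\le\frac32$. There is an isometry $U:E_{j_*}\to\mathbb R^N$ such that
\[
\|(S-U)\phi\|\le5\|P_j(S^*S-\mathrm{Id})\phi\|_2\qquad\text{for }\phi\in E_j\ominus E_{j-1},\ j\le j_* .
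\]
\end{lem}
\begin{proof}
Let $Q$ be the projection onto $SE_{j-1}$, and let $S_j$ be the restriction of $(\mathrm{Id}-Q)S$ to $E_j\ominus E_{j-1}$. On this block put $U=S_j(S_j^*S_j)^{-1/2}$. The ranges $SE_j\ominus SE_{j-1}$ of the blocks are orthogonal, so $U$ is an isometry.

Let $\delta=\|P_j(S^*S-\mathrm{Id})\phi\|_2$. For $y\in E_{j-1}$,
\[
|\langle S\phi,Sy\rangle|=|\langle(S^*S-\mathrm{Id})\phi,y\rangle|\le\sqrt2\,\delta\|Sy\| .
\]
Thus $\|QS\phi\|\le\sqrt2\delta$. The vector $(S_j^*S_j-\mathrm{Id})\phi$ is the projection onto the block of $(S^*S-\mathrm{Id})\phi-S^*QS\phi$, so its norm is at most $3\delta$. Since $|\sqrt x-1|\le|x-1|$, we get $\|(S_j-U)\phi\|\le3\delta$. Adding the two bounds proves the lemma.
\end{proof}

\begin{prop}\label{loceq}
The Le Cam distance between $\mathcal H_n$ and $\mathcal G_n$, both restricted to $\F(f_0)$, tends to $0$ uniformly in $f_0\in\F$.
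\end{prop}
\begin{proof}
\emph{Step 1: linearization.} For $f\in\F(f_0)$ put
\[
v=P_J(f-f_0)=\sum_{j\le J}v_j,\qquad v_j=(P_j-P_{j-1})(f-f_0).
\]
We have $\|v_j\|_\infty\le2^{1+jd/2}n^{-1/2}\log n$ and $\|v_j\|_2\le C2^{-js}$. Use the first bound if $2^{jd}\le n^{1/4}$ and the second otherwise. This gives $2^{jd/2}\|v_j\|_2\le n^{-c}$. Since $\|v_j\|_4^2\le\|v_j\|_\infty\|v_j\|_2$ and $J=O(\log n)$, after decreasing $c$ we have
\begin{equation}\label{small}
2^{jd/2}\|v_j\|_2+\|v_j\|_\infty+\|v\|_\infty+\sqrt n\big(\|v_j\|_4^2+\|v\|_4^2\big)\le n^{-c}.
\end{equation}

By \eqref{J}, $\sqrt n\|f-f_0-v\|_2\to0$. So by \eqref{aff} we may replace $f$ by $f_0+v$ in both experiments. Then $\mathcal G_n$ reduces to the standard Gaussian shift on $E_J$ with mean $\sqrt{2n}\,v$. In $\mathcal H_n$ we may drop the term $n|v|^2$ from the intensity, at a squared Hellinger cost $Cn\|v\|_4^4\to0$. The intensity becomes
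\[
n(1+\varrho)\mu,\qquad\varrho=\sqrt2\,Tv .
\]

\emph{Step 2: independent particles.} Let $N=\lceil n^3\rceil$ and $p=n|\mu|/N$. Consider the experiment in which we observe $N$ independent pairs $(x_i,\xi_i)$, where $x_i$ has law $\mu/|\mu|$ and, given $x_i$, the label $\xi_i$ is Bernoulli with mean $p(1+\varrho(x_i))$.

The points with $\xi_i=1$ form a process within total variation $O(p)$ of the Poisson process of Step 1. Given the labels, the other points are independent with density $1+O(p)$ relative to $\mu/|\mu|$. Replacing them by uninformative points costs $O(\sqrt Np)=o(1)$. It therefore suffices to treat this experiment.

\emph{Step 3: two families of measures on one space.} Under $\PP_0$, let the $x_i$ be as above and let $B=(B_1,\dots,B_N)$ be an independent standard Brownian motion. Let $\tau_i$ be the exit time of $B_i$ from $(-p,1-p)$, and put $\xi_i=p+B_i(\tau_i)$. With $\tilde\varrho=\varrho/(1-p)$, define
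\[
\frac{d\PP_v}{d\PP_0}=\prod_i\big(1+\tilde\varrho(x_i)B_i(\tau_i)\big).
\]
The pairs $(x_i,\xi_i)$ are sufficient for $\{\PP_v\}$ and have the law of Step 2. Under $\PP_v$ the particles $(x_i,B_i)$ are still independent, and $B_i$ has drift
\begin{equation}\label{drift}
1_{t\le\tau_i}\frac{\tilde\varrho(x_i)}{1+\tilde\varrho(x_i)B_i(t)}=1_{t\le\tau_i}\big(\tilde\varrho(x_i)+O(|v(x_i)|^2)\big).
\end{equation}

Put $\kappa(t)=N\,\PP_0(\tau_1\ge t)/|\mu|$. Since $\E_0\tau_1=p(1-p)$ and the exit interval has length one,
\begin{equation}\label{kappa}
\int_0^\infty\kappa=n(1-p),\qquad\kappa(t)\le CNe^{-ct}.
\end{equation}
Define $S_t:E_J\to\mathbb R^N$ by
\[
(S_t\phi)_i=\kappa(t)^{-1/2}1_{t\le\tau_i}T\phi(x_i),
\]
and let $\Gamma_t=S_t^*S_t$. Let $j_*$ be the largest $j\le J$ such that $\frac12\le P_j\Gamma_tP_j\le\frac32$ on $E_j$, or $-1$ if there is none. Take the isometry of Lemma \ref{gs} on $E_{j_*}$, and extend it by a fixed measurable rule to an isometry $U_t:E_J\to\mathbb R^N$. The process $U_t$ is predictable and does not depend on $v$.

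Under $\PP_0$, the stochastic integral
\[
G=(n(1-p))^{-1/2}\int_0^\infty\kappa(t)^{1/2}\,U_t^*\,dB(t)
\]
has deterministic quadratic variation. By \eqref{kappa}, it is a standard Gaussian vector in $E_J$. Define
\[
\frac{d\mathbb Q_v}{d\PP_0}=\exp\big(\langle G,\theta\rangle-\tfrac12\|\theta\|_2^2\big),\qquad\theta=\sqrt{2n/(1-p)}\;v .
\]
The vector $G$ is sufficient for $\{\mathbb Q_v\}$ and has mean $\theta$. Since $\|\theta-\sqrt{2n}v\|_2\to0$, this family is asymptotically equivalent to the Gaussian shift of Step 1. It remains to show that $\PP_v$ and $\mathbb Q_v$ are close.

Under $\mathbb Q_v$ the drift of $B$ is $\sqrt2(1-p)^{-1}\kappa^{1/2}U_tv$. The main term in \eqref{drift} is the same expression with $S_t$ in place of $U_t$. Girsanov's formula bounds the Kullback--Leibler divergence:
\begin{equation}\label{KL}
\mathrm{KL}(\PP_v\,\|\,\mathbb Q_v)\le Cn\|v\|_4^4+C(J+1)\sum_{j\le J}\int_0^\infty\kappa(t)\,\E_v\|(S_t-U_t)v_j\|^2dt .
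\end{equation}

\emph{Step 4: estimate of \eqref{KL}.} By optional stopping,
\[
\E_v\Gamma_t=T^*(1+m(t)\tilde\varrho)T,\qquad m(t)=\E_0[B_1(t)\mid\tau_1\ge t]\in[-1,1].
\]
Lemma \ref{iso} and \eqref{small} give $\|\E_v\Gamma_t-\mathrm{Id}\|\to0$ uniformly in $t$, and
\[
\|(\E_v\Gamma_t-\mathrm{Id})v_j\|_2\le Cn^{-1/2}\|v_j\|_\infty+C\|v\|_4\|v_j\|_4\le Cn^{-1/2-c}.
\]
The operator $P_j\Gamma_tP_j$ is a sum of $N$ independent positive operators $Z_i$ with $\|Z_i\|\le C2^{jd}/\kappa(t)$. Since $\|Z_iv_j\|_2^2\le\|Z_i\|\langle Z_iv_j,v_j\rangle$, it follows that
\begin{equation}\label{var}
\kappa(t)\,\E_v\|P_j(\Gamma_t-\mathrm{Id})v_j\|_2^2\le C\kappa(t)n^{-1-2c}+C2^{jd}\|v_j\|_2^2 .
\end{equation}

First consider the times with $\kappa(t)\ge2^{jd}\log^2n$. By \eqref{kappa} they form a set of length $O(\log n)$. At such times the matrix Chernoff inequality gives $\PP_v(j_*<j)\le Cne^{-c\log^2n}$. This event is negligible, because $\kappa\|(S_t-U_t)v_j\|^2\le CN$ always. On its complement, Lemma \ref{gs} and \eqref{var} apply. By \eqref{small} and \eqref{kappa}, these times contribute $O(n^{-2c}\log n)$ to the $j$-th integral in \eqref{KL}.

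At the remaining times we use $\E_v\|(S_t-U_t)v_j\|^2\le C\|v_j\|_2^2$. By \eqref{kappa}, the integral of $\kappa$ over them is at most $C2^{jd}\log^3n$. By \eqref{small}, they contribute $O(n^{-2c}\log^3n)$.

Hence \eqref{KL} tends to $0$ uniformly, and Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
\emph{Sufficiency.} Each of $\mathcal H_n$ and $\mathcal G_n$ is equivalent to two independent copies with exposure $n/2$ and the same $k_n$. Denote these copies by $\mathcal H$ and $\mathcal G$. Lemma \ref{local} and Proposition \ref{loceq} apply to them.

Compute $f_0$ from the first copy, and apply to the second the kernels of Proposition \ref{loceq} belonging to $f_0$. This gives $\Delta(\mathcal H\otimes\mathcal H,\mathcal H\otimes\mathcal G)\to0$. Computing $f_0$ from the Gaussian copy instead gives $\Delta(\mathcal H\otimes\mathcal G,\mathcal G\otimes\mathcal G)\to0$.

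\emph{Necessity.} Assume $\Delta(\mathcal H_n,\mathcal G_n)\to0$. Markov kernels do not decrease Hellinger affinities, and affinities are uniformly continuous in total variation. So the two quantities in \eqref{aff} differ by $o(1)$, uniformly in $f,f'\in\F$.

Take $f=0$ and $f'=(e^{it}-1)g$, with $t$ such that $\|f'\|_2=\min(a,R,L|k_n|^{-s})$. Both lie in $\F$ and have the same hologram. Hence $n\|f'\|_2^2\to0$, which means $|k_n|^{2s}/n\to\infty$. In particular $k_n\neq0$ for large $n$.

Suppose that $a<R$. Take the constants $f=z\in(a,R)$ and $f'=z+in^{-1/2}$. By Lemma \ref{fringe},
\[
n\big\|I_f^{1/2}-I_{f'}^{1/2}\big\|_2^2\to\frac{1-\beta(z/a)}2=\frac{a^2}{2z^2}.
\]
The two affinities tend to $e^{-a^2/(4z^2)}$ and $e^{-1/4}$, a contradiction.

Suppose finally that $s\le d/2$. We adapt the counterexample of Brown and Zhang \cite{BZ}. Fix $\varkappa>0$ and divide $\T^d$ into $M=q^d\sim n/\varkappa$ equal cubes. Let $\phi$ be a real smooth function supported in $(0,1)^d$ with $\|\phi\|_2=1$. For independent random signs $\omega_j$ put
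\[
f_\omega=\delta M^{-1/2}\sum_j\omega_j\phi(qx-j).
\]
Then $|f_\omega|_s\le C\delta q^{s-d/2}$, so $f_\omega\in\F$ for a small fixed $\delta>0$ and large $n$. The task is to guess more than $M/2$ of the signs correctly. In both experiments the posterior is a product measure, so it is optimal to guess the most probable sign in each cube. The resulting successes are independent.

Let $\mathsf N$ be the normal distribution function. In $\mathcal G_n$ each sign is guessed correctly with probability
\[
\mathsf N(\delta\sqrt{2n}/M)=\tfrac12+(1+o(1))\,\delta\sqrt{\varkappa/\pi}\,M^{-1/2}.
\]
So the probability of completing the task tends to $\mathsf N(2\delta\sqrt{\varkappa/\pi})$.

In $\mathcal H_n$ the total variation distance between the two laws in one cube is at most the $L^1$ distance of their intensities, which is at most $4a\delta nM^{-3/2}$. So each sign is guessed correctly with probability at most $\frac12+2a\delta nM^{-3/2}$. The task is completed with probability at most $\mathsf N(4a\delta\varkappa)+o(1)$. For small $\varkappa$ this is less than the Gaussian value, a contradiction.
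\end{proof}

\subsection{A final remark: interpretation from the perspective of the Fisher metric}
By Lemma \ref{fringe}, the Fisher information of one fringe at the field value $te^{i\varphi}$ is, per unit area,
\[
2n\big[(1+b)\,dt^2+(1-b)\,t^2d\varphi^2\big],\qquad b=(1-a^2/t^2)_+ .
\]
On the disc $t\le a$ this is exactly the Euclidean metric of \eqref{wn}. Outside the disc, all circles centred at the origin have the same length. A hologram therefore sees the complex plane as a cup with a flat bottom and a cylindrical wall. Theorem \ref{main2} describes the bottom, and the factor $1-b^2$ in \eqref{eta} is the loss on the wall. With finitely many constant phase shifts the bottom is distorted, which explains Theorem \ref{lower}(c).

For a dynamic object, one of the $d$ coordinates may be taken to be time. A plane wave tilted in space only is then a static reference. Theorem \ref{main1}(ii) shows that no prescribed modulation of the reference in time improves on it asymptotically.

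Theorem \ref{main2} leaves the borderline case $a=R$ open, although Theorem \ref{main1} covers it. We have not proved that the adaptive bound in Theorem \ref{lower}(b) is attained in general. The quantum bound concerns measurements of the coherent state \eqref{coh}, and says nothing about illuminating a sample with non-classical light.

\end{document}
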